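\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\sign}{sign}
\title{\Large Median regression with pure differential privacy:\\ Gaussian noise and optimal error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract:}
Gaussian noise protects a regularized regression estimate with an error in each coefficient that hardly depends on the dimension $d$, but it gives only approximate differential privacy. We show that for median regression with $l_1$-bounded covariates such accuracy is possible under pure differential privacy, without smoothing the loss. Three algorithms are given. The first releases all slopes with maximum error $O(\log(d/\alpha)/(n\lambda\epsilon))$ with probability $1-\alpha$, where earlier bounds grow like $\sqrt d$. The second solves at most $e^\alpha$ convex programs on average, and with probability at least $1-\alpha$ returns exactly the non-private slopes plus Gaussian noise. It has the same accuracy whenever $\epsilon\ge(\alpha/d)^{O(1)}$. The third improves the $l_1$ error bound of Chen, Miao and Tang. Matching lower bounds determine the best maximum error and the best $l_1$ error up to absolute constants.

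\noindent\textbf{keywords}: median regression, pure differential privacy, Gaussian mechanism, rejection sampling, minimax error

\section{Introduction}

Regression coefficients fitted to personal records can disclose those records. Differential privacy \cite{DR} limits this disclosure, and its pure form does so with no exceptional event. Median regression \cite{KB} is a natural candidate for private analysis because an extreme response has limited influence on it. The difficulty is that its loss is not differentiable.

Let a dataset $D$ consist of $n$ records $(X_i,Y_i)$, where $X_i$ is a row vector in $\R^d$ with $\|X_i\|_1\le1$ and $|Y_i|\le B$. We wish to release the minimizer $\hat\omega=(\hat\mu,\hat\beta)$ of
\begin{equation}\label{obj}
L_D(\mu,\beta)=\frac1n\sum_{i=1}^n\rho(\mu+X_i\beta-Y_i)+\frac\lambda2\|\beta\|_2^2+\frac\kappa2\mu^2,
\end{equation}
where $\lambda>0$ and $\kappa\ge0$. Write $\Lambda=\min(\lambda,\kappa)$, and let $\omega^*=(\mu^*,\beta^*)$ denote the released value. Median regression is the case $\rho(r)=|r|$. Our upper bounds hold for every convex $1$-Lipschitz $\rho$ that tends to infinity at $\pm\infty$, including quantile and Huber losses, and they do not use $B$.

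Chen, Miao and Tang \cite{CMT} take $\kappa=2/\sqrt n$, replace $|r|$ by the Huber loss with threshold $\gamma$, and add a random linear term to (\ref{obj}). Their Theorems 3.1 and 3.2 state that the result is $(\epsilon,0)$-differentially private and that, with probability $1-\alpha$,
\begin{equation}\label{old}
\|\omega^*-\hat\omega\|_1\le\frac{4(d+1)\log((d+1)/\alpha)}{n\Lambda\epsilon}.
\end{equation}
Here $\hat\omega$ is the smoothed estimator. The smoothing cannot be removed, since the privacy statement fails for small $\gamma$ (see the end of Section 2).

We obtain the following results under $(\epsilon,0)$-differential privacy, with no smoothing. Algorithm 1, with Laplace noise on the intercept, attains
\begin{equation}\label{rinf}
\|\omega^*-\hat\omega\|_\infty=O\left(\frac{\log(d/\alpha)}{n\lambda\epsilon}+\frac{\log(1/\alpha)}{n\kappa\epsilon}\right).
\end{equation}
Up to a constant, every coordinate thus satisfies (\ref{old}) divided by $d+1$. The slopes incur only the first term, even if $\kappa=0$. Algorithm 2 achieves this for $\epsilon\ge(\alpha/d)^{O(1)}$ at an expected cost of at most $e^\alpha$ non-private fits. Algorithm 3 attains
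\begin{equation}\label{rone}
\|\omega^*-\hat\omega\|_1=O\left(\frac{d+\sqrt d\log(1/\alpha)}{n\lambda\epsilon}+\frac{\log(1/\alpha)}{n\kappa\epsilon}\right).
\end{equation}
For $\kappa=2/\sqrt n$, fixed $\lambda$ and large $n$, the bound (\ref{old}) has order $d\log(d/\alpha)/(\sqrt n\epsilon)$, while the leading term of (\ref{rone}) is $\log(1/\alpha)/(\sqrt n\epsilon)$. Section 4 shows that every term of (\ref{rinf}) and (\ref{rone}) is necessary.

To our knowledge, the best earlier pure guarantee on the coefficients of the unsmoothed problem comes from output perturbation \cite{CMS,BST}. Its Euclidean error has order $d/(n\Lambda\epsilon)$, which means $\sqrt d/(n\Lambda\epsilon)$ in each coordinate and $d^{3/2}/(n\Lambda\epsilon)$ in $l_1$. Objective perturbation \cite{CMS,KST} requires a smooth loss. Ghazi et al.\ \cite{Ghazi} exploit $l_1$-bounded gradients through coordinatewise noise bounds, but their output perturbation needs either $\delta>0$ or smoothness. The general conversion from approximate to pure privacy in \cite{Lin} takes $\log(1/\delta)$ of order at least $d$, which restores the factor $\sqrt d$. Among methods designed for quantile regression, \cite{RA} has asymptotic guarantees in fixed dimension, and \cite{Liu} treats a sparse model with $\delta>0$. No Euclidean error bound can imply (\ref{rinf}), since by Section 4 that error is at least of order $\sqrt d/(n\lambda\epsilon)$. The ideas we borrow are credited at the start of each subsection.

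\section{Backgrounds and definitions}

Two datasets of size $n$ are neighbouring if they differ in one record. Throughout, $0<\epsilon\le1$ and $0<\alpha\le1/2$. We write $\varphi$ for the standard Gaussian density and $g$ for a standard Gaussian vector.

\begin{definition}
An algorithm $M$ is $(\epsilon,\delta)$-differentially private if
$$\Pr(M(D)\in S)\le e^\epsilon\Pr(M(D')\in S)+\delta$$
for all neighbouring $D,D'$ and all measurable $S$. The case $\delta=0$ is called pure.
\end{definition}

\begin{definition}
An algorithm with output $\beta^*$ is $(\sigma,\alpha)$-Gaussian if, for every dataset and every measurable $S$,
$$\Pr(\beta^*\in S)\ge(1-\alpha)\Pr(\hat\beta+\sigma g\in S).$$
\end{definition}

Such an output can be coupled to equal $\hat\beta+\sigma g$ with probability $1-\alpha$. Since $\Pr(|g_1|>x)\le e^{-x^2/2}$, it satisfies
\begin{equation}\label{tail}
\Pr\left(\|\beta^*-\hat\beta\|_\infty>\sigma\sqrt{2\log(d/\alpha)}\right)\le2\alpha.
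\end{equation}

We use three facts on pure privacy from \cite{DR}. Adding Laplace noise of scale $\Delta/\epsilon$ to a real statistic that changes by at most $\Delta$ between neighbours is $(\epsilon,0)$-differentially private. Privacy parameters add under adaptive composition. Replacing $k$ records changes probabilities by a factor of at most $e^{k\epsilon}$. We also use the following standard facts.

\begin{lemma}\label{std}
(a) If positive integrable functions satisfy $E_{D'}\le e^{\epsilon/2}E_D$ for all neighbours, then sampling with density proportional to $E_D$ is $(\epsilon,0)$-differentially private.

(b) If $f$ is $1$-Lipschitz, then $\Pr(f(g)>\E f(g)+\sqrt{2x})\le e^{-x}$ for $x>0$.

(c) If $U$ is $1$-strongly convex, the density proportional to $e^{-U}$ has covariance at most the identity matrix.
\end{lemma}

Part (a) holds because the normalizing constants obey the same inequality. Part (b) is Gaussian concentration \cite{BLM}, and (c) is the Brascamp--Lieb inequality \cite{BL}. Lipschitz constants and strong convexity always refer to the Euclidean norm.

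For $u\in\R^d$, let $T_D(u)$ be the $\beta$-part of a minimizer of $L_D(\mu,\beta)-u^\T\beta$. Thus $T_D(0)=\hat\beta$. The function $\min_\mu L_D(\mu,\beta)$ is $\lambda$-strongly convex, so $T_D$ is well defined and $1/\lambda$-Lipschitz. The next lemma shows that replacing a record acts like a change of $u$ that is small in $l_1$.

\begin{lemma}\label{shift}
Let $D,D'$ be neighbouring.

(a) For every $u$ there is $\eta$ with $\|\eta\|_1\le4/n$ and $T_{D'}(u)=T_D(u+\eta)$.

(b) If two $a$-strongly convex functions differ by $L_D-L_{D'}$, their minimizers are at Euclidean distance at most $3/(na)$.
\end{lemma}
\begin{proof}
Assume that the last record differs.

(a) Let $(\mu',\beta)$ minimize $L_{D'}-u^\T\beta$. There are $s_i'\in\partial\rho(\mu'+X_i'\beta-Y_i')\subseteq[-1,1]$ with
$$\sum_is_i'+n\kappa\mu'=0,\qquad u=\lambda\beta+\frac1n\sum_is_i'(X_i')^\T.$$
Let $\mu$ minimize $L_D(\cdot,\beta)$, and choose $s_i\in\partial\rho(\mu+X_i\beta-Y_i)$ with $\sum_is_i+n\kappa\mu=0$.

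We may assume that $\mu-\mu'$ and the numbers $s_i-s_i'$ for $i<n$ are all nonnegative or all nonpositive. If $\mu\ne\mu'$, this follows from the monotonicity of $\partial\rho$. If $\mu=\mu'$, then $s_i$ and $s_i'$ lie in the same subdifferential interval. Whenever two differences have opposite signs, we move both toward zero by equal amounts until one vanishes. This preserves $\sum_is_i$ and ends after finitely many steps. Hence
$$\sum_{i<n}|s_i-s_i'|\le\Big|\sum_{i<n}(s_i-s_i')+n\kappa(\mu-\mu')\Big|=|s_n-s_n'|\le2.$$
So $\eta=\frac1n\sum_i(s_iX_i-s_i'X_i')^\T$ has $\|\eta\|_1\le4/n$, and $(\mu,\beta)$ satisfies the optimality conditions for $L_D-(u+\eta)^\T\beta$.

(b) The function $L_D-L_{D'}$ is $2\sqrt2/n$-Lipschitz. If $r$ is the distance between the minimizers, adding the two strong convexity inequalities gives $ar^2\le2\sqrt2\,r/n$.
\end{proof}

We now explain why the method of \cite{CMT} needs smoothing. Its output density is $h(-n\nabla L_D(\omega))\det(n\nabla^2L_D(\omega))$, where $h$ is the noise density, and the proof in \cite{CMT} omits the determinant. Let all records of $D$ be $(0,0)$, and let $D'$ replace one of them by $(e_1^\T,0)$. Near $\omega=0$ the Huber loss is $r^2/(2\gamma)$, both densities are continuous, and both gradients vanish at $0$. The ratio of the determinants is at least $1+(1-1/n)/(n\lambda\gamma)$. For the values $n=5000$, $\lambda=0.002$, $\gamma=0.05$ simulated in \cite{CMT}, this exceeds $2.99$, whereas $e^\epsilon=e^{0.1}$.

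\section{Algorithms}

For each algorithm we prove privacy first and accuracy second. In the first two, given a noise level $\sigma$, we use the $1$-Lipschitz map
$$t_D(u)=T_D(\lambda\sigma u)/\sigma .$$
By Lemma \ref{shift}(a), for neighbouring datasets and every $u$,
\begin{equation}\label{tshift}
t_{D'}(u)=t_D(u+\eta)\quad\text{for some $\eta$ with }\|\eta\|_1\le\frac4{n\lambda\sigma}.
\end{equation}

\subsection{Algorithm 1}

We enlarge the Gaussian density to a discounted upper envelope. Fitzsimons \cite{Fitz} used an envelope over datasets for query release, building on \cite{BCSZ,AD}. Our envelope runs over linear perturbations of the objective, and we show that it adds almost no mass.

\medskip
\noindent\textbf{Algorithm 1:}\\
\textbf{Inputs:} $D,\lambda,\kappa,\epsilon,\alpha$.\\
Set $K=\sqrt{2\log(d/\alpha)}$ and $\sigma=8K/(n\lambda\epsilon)$.\\
Draw $z\in\R^d$ with density proportional to
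$$E_D(z)=\sup_{u\in\R^d}e^{-K\|u\|_1}\varphi(z-t_D(u)).$$
\textbf{Output} $\beta^*=\sigma z$.
\medskip

The integrability of $E_D$ is shown in (\ref{mass}) below.

\begin{theorem}\label{priv1}
Algorithm 1 is $(\epsilon,0)$-differentially private.
\end{theorem}
\begin{proof}
In (\ref{tshift}) we have $K\|\eta\|_1\le\epsilon/2$. Therefore
$$e^{-K\|u\|_1}\varphi(z-t_{D'}(u))\le e^{\epsilon/2}e^{-K\|u+\eta\|_1}\varphi(z-t_D(u+\eta))\le e^{\epsilon/2}E_D(z).$$
Take the supremum over $u$ and apply Lemma \ref{std}(a).
\end{proof}

The next lemma is a weighted form of Mourtada's comparison theorem for the Wills functional \cite[Theorem 4.1]{Mou}. We include a proof by Gaussian interpolation, in the manner of \cite{Cha}.

\begin{lemma}\label{comp}
If $t:\R^d\to\R^d$ is $1$-Lipschitz and $c:\R^d\to(0,\infty)$ is continuous, then
$$\int\sup_uc(u)\varphi(z-t(u))\,dz\le\int\sup_uc(u)\varphi(z-u)\,dz.$$
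\end{lemma}
\begin{proof}
By continuity and monotone convergence, it suffices to take the suprema over finitely many points $u_1,\dots,u_N$. Put $a_i=t(u_i)$, let $g'$ be an independent copy of $g$, and for $0\le s\le1$ define
$$\xi_i(s)=\log c(u_i)+\sqrt{1-s}\,a_i^\T g+\sqrt s\,u_i^\T g'-\frac{1-s}2\|a_i\|_2^2-\frac s2\|u_i\|_2^2.$$
The two integrals equal $\E\max_ie^{\xi_i(s)}$ at $s=0$ and $s=1$.

For $r\ge1$ let $f(x)=(\sum_ie^{rx_i})^{1/r}$. Direct differentiation gives $\sum_j\partial_{ij}f=\partial_if$, and $\partial_{ij}f\le0$ for $i\ne j$. The function and its first two derivatives are bounded by a constant times $\sum_ie^{x_i}$. With $C_{ij}=u_i^\T u_j-a_i^\T a_j$, Gaussian integration by parts yields
\begin{align*}
\frac d{ds}\E f(\xi(s))&=\frac12\sum_{i,j}C_{ij}\E\partial_{ij}f-\frac12\sum_iC_{ii}\E\partial_if\\
&=-\frac14\sum_{i\ne j}\left(\|u_i-u_j\|_2^2-\|a_i-a_j\|_2^2\right)\E\partial_{ij}f\ \ge0.
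\end{align*}
Thus $\E f(\xi(0))\le\E f(\xi(1))$. Let $r\to\infty$ and use dominated convergence.
\end{proof}

\begin{theorem}\label{acc1}
For every $\kappa\ge0$, Algorithm 1 is $(\sigma,\alpha)$-Gaussian with $\sigma=8\sqrt{2\log(d/\alpha)}/(n\lambda\epsilon)$.

If $\kappa>0$, run it with parameters $(\epsilon/2,\alpha/3)$ and let $\mu^*$ be $\hat\mu$ plus Laplace noise of scale $6/(n\Lambda\epsilon)$. Then $(\mu^*,\beta^*)$ is $(\epsilon,0)$-differentially private, and with probability at least $1-\alpha$,
$$\|\beta^*-\hat\beta\|_\infty\le\frac{32\log(3d/\alpha)}{n\lambda\epsilon},\qquad|\mu^*-\hat\mu|\le\frac{6\log(3/\alpha)}{n\Lambda\epsilon}.$$
\end{theorem}
\begin{proof}
Apply Lemma \ref{comp} with $c(u)=e^{-K\|u\|_1}$. Its right side factors over the coordinates. In one dimension, $\sup_ue^{-K|u|}\varphi(z-u)$ equals $\varphi(z)$ for $|z|\le K$ and $\varphi(K)e^{-K(|z|-K)}$ otherwise. Since $K\ge1$,
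\begin{equation}\label{mass}
\int E_D\le\left(1+\frac{2\varphi(K)}K\right)^d\le\left(1+e^{-K^2/2}\right)^d\le e^\alpha.
\end{equation}
Taking $u=0$ gives $E_D(z)\ge\varphi(z-\hat\beta/\sigma)$. Hence the density of $z$ is at least $(1-\alpha)\varphi(z-\hat\beta/\sigma)$, which is the first claim.

By Lemma \ref{shift}(b), $\hat\mu$ changes by at most $3/(n\Lambda)$ between neighbours, so the pair is private by composition. The slope bound fails with probability at most $2\alpha/3$ by (\ref{tail}), and the intercept bound fails with probability $\alpha/3$.
\end{proof}

\subsection{Algorithm 2}

Even one evaluation of $E_D$ is a nonconvex problem. We now define an envelope over a lattice and sample from it exactly, usually without evaluating it. The envelope is written as a sum of increments, in the way that \cite{KLM} assigns each point of a union to the first set containing it. Increments that are expensive to compute turn out to have very small mass. Rejection sampling combined with enumeration of growing sets also appears, for linear queries, in \cite{GKKM}.

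In this subsection set
$$m=2d,\qquad J=2\sqrt{\log\frac{128m^2}{\alpha\epsilon}},\qquad K=J+1,$$
$$\sigma=\frac{16K}{n\lambda\epsilon},\qquad\theta=\frac\epsilon{16m},\qquad h=\frac\theta K.$$
For $v=(u,u')\in\R^m$ let
$$S_D(v)=t_D(u/\sqrt2)+u'/\sqrt2 .$$
This map is $1$-Lipschitz. The extra variable $u'$ will keep the effect of rounding $v$ small for all $z$, including the far tails.

For $k\in\mathbb Z^m$, let $\|k\|_0$ count its nonzero entries, and define
$$a_k=S_D(hk),\qquad f_k(z)=e^{-\theta\|k\|_1}\varphi(z-a_k),\qquad w_k=e^{-\theta\|k\|_1-J^2\|k\|_0/2}.$$
The weights $w_k$ do not depend on the data. Put $W=\sum_kw_k$ and $V=\sum_k\sqrt{w_k}$. Then
\begin{equation}\label{V}
1\le W\le V=\left(1+\frac{2e^{-J^2/4}}{e^{\theta/2}-1}\right)^m\le\exp\left(\frac{4me^{-J^2/4}}\theta\right)=e^{\alpha/2}.
\end{equation}
Order $\mathbb Z^m$ by decreasing weight, breaking ties lexicographically, and write $l\prec k$ if $l$ comes before $k$. The point $0$ is first, and each point has finitely many predecessors. Define
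$$\Delta_0=f_0,\qquad\Delta_k=\Big(f_k-\max_{l\prec k}f_l\Big)_+\quad(k\ne0).$$
These telescope, so $\sum_k\Delta_k=\sup_kf_k$. Finally, let $k^-=k-\sign(k)$, with the sign taken coordinatewise and $\sign(0)=0$. Then $k^-\prec k$ for $k\ne0$. Put
$$\bar a_k=a_k+J\sqrt{\|k\|_0}\,\frac{a_k-a_{k^-}}{\|a_k-a_{k^-}\|_2},$$
with $\bar a_k=a_k$ if $a_k=a_{k^-}$.

\medskip
\noindent\textbf{Algorithm 2:}\\
\textbf{Inputs:} $D,\lambda,\kappa,\epsilon,\alpha$.\\
Repeat until a point is accepted:\\
\hspace*{1cm}Draw $k\in\mathbb Z^m$ with probability $w_k/W$.\\
\hspace*{1cm}Compute $a_l$ for all $l$ with $w_l\ge w_k$.\\
\hspace*{1cm}Draw $z=\bar a_k+g$ and accept it with probability $\Delta_k(z)/(w_k\varphi(z-\bar a_k))$.\\
\textbf{Output} $\beta^*=\sigma z$.

\begin{lemma}\label{law}
The acceptance probability is at most $1$. The algorithm stops almost surely, and the accepted point has density proportional to $\sup_kf_k$.
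\end{lemma}
\begin{proof}
For $k=0$ the acceptance probability equals $1$. Let $k\ne0$ and $\Delta_k(z)>0$, so that $f_k(z)>f_{k^-}(z)$. Put $j=\|k\|_0$ and $y=a_k-a_{k^-}$. Then $\|k\|_1-\|k^-\|_1=j$, while $\|y\|_2\le h\sqrt j$. We have
$$0<\log\frac{f_k(z)}{f_{k^-}(z)}=-Khj+(z-a_k)^\T y+\frac12\|y\|_2^2.$$
Hence $(z-a_k)^\T y>hj(K-h/2)\ge hjJ$. It follows that $y\ne0$ and $(z-a_k)^\T y/\|y\|_2\ge J\sqrt j$. Therefore
$$\log\frac{\varphi(z-\bar a_k)}{\varphi(z-a_k)}=J\sqrt j\,\frac{(z-a_k)^\T y}{\|y\|_2}-\frac{J^2j}2\ge\frac{J^2j}2,$$
which gives $\Delta_k(z)\le f_k(z)\le w_k\varphi(z-\bar a_k)$.

One round therefore accepts a point in $dz$ with probability
$$\frac1W\sum_k\Delta_k(z)\,dz=\frac1W\sup_kf_k(z)\,dz.$$
The rounds are independent, and each accepts with probability at least $1/W$.
\end{proof}

\begin{theorem}\label{priv2}
Algorithm 2 is $(\epsilon,0)$-differentially private.
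\end{theorem}
\begin{proof}
Write $F_D=\sup_kf_k$ and $\bar F_D(z)=\sup_{v\in\R^m}e^{-K\|v\|_1}\varphi(z-S_D(v))$. We first show that
\begin{equation}\label{round}
e^{-\epsilon/8}\bar F_D\le F_D\le\bar F_D.
\end{equation}
The upper bound holds because $\theta=Kh$. For the lower bound, fix $z$ and let $v=(u,u')$ minimize the continuous coercive function
$$\Psi(v)=K\|v\|_1+\tfrac12\|z-S_D(v)\|_2^2.$$
Optimality in $u'$ gives $\|z-S_D(v)\|_\infty\le\sqrt2K$, so $\|z-S_D(v)\|_2\le K\sqrt m$. Round each coordinate of $v$ toward zero to a multiple of $h$. This does not increase $\|v\|_1$, and it moves $S_D(v)$ by at most $h\sqrt m$. So $\Psi$ increases by at most $Kmh+mh^2/2\le2m\theta=\epsilon/8$, which proves (\ref{round}).

By (\ref{tshift}), for each $v$ we have $S_{D'}(v)=S_D(v+\eta)$ with $K\|\eta\|_1\le\sqrt2\,\epsilon/4$. As in Theorem \ref{priv1}, this gives $\bar F_{D'}\le e^{\sqrt2\epsilon/4}\bar F_D$. Since $\sqrt2/4+1/8<1/2$, we obtain $F_{D'}\le e^{\epsilon/2}F_D$. Lemmas \ref{law} and \ref{std}(a) finish the proof.
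\end{proof}

Computing one $a_l$ takes one minimization of (\ref{obj}) with a linear term added. We call this a fit. For median regression it is a convex quadratic program of the same size as the non-private one. As in \cite{CMT}, we assume exact minimization, exact real arithmetic and exact draws from standard distributions. Only the output is released, not the running time.

\begin{theorem}\label{acc2}
For every $\kappa\ge0$, Algorithm 2 is $(\sigma,\alpha)$-Gaussian with
$$\sigma=\frac{16+32\sqrt{\log(512d^2/(\alpha\epsilon))}}{n\lambda\epsilon}.$$
On every dataset, the expected number of fits is at most $e^\alpha$ and the expected number of other operations is $O(d)$.
\end{theorem}
\begin{proof}
By (\ref{V}), the first round draws $k=0$ with probability $1/W\ge1-\alpha$. It then outputs $\sigma(a_0+g)=\hat\beta+\sigma g$, with $g$ independent of this event.

A round that draws $k$ makes $N(k)$ fits, where
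$$N(k)=\#\{l:w_l\ge w_k\}\le\sum_l\sqrt{w_l/w_k}=V/\sqrt{w_k}.$$
So one round makes $\sum_kw_kN(k)/W\le V^2/W$ fits on average. The expected number of rounds is at most $W$, and whether a round is run depends only on earlier rounds. The expected total is therefore at most $V^2\le e^\alpha$.

The coordinates of $k$ are independent, each being zero or a signed geometric variable, so drawing $k$ takes $O(d)$ operations. The set $\{l:w_l\ge w_k\}$ is closed under replacing coordinates by zero. Backtracking over the coordinates thus lists it in $O(dN(k))$ operations. Evaluating $\Delta_k(z)$ has the same cost.
\end{proof}

By (\ref{tail}), the maximum slope error is $O(\sqrt{\log(d/\alpha)\log(d/(\alpha\epsilon))}/(n\lambda\epsilon))$. The intercept is available from the fit for $a_0$ and can be released as in Theorem \ref{acc1}. This gives (\ref{rinf}) whenever $\epsilon\ge(\alpha/d)^{C}$ for a fixed $C$. For smaller $\epsilon$ we obtain the exact order only from Algorithm 1, for which we claim no running time.

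\subsection{Algorithm 3}

The Gaussian noise above has $l_1$ norm of order $d\sqrt{\log d}/(n\lambda\epsilon)$ or more. To remove the logarithm, we add a random linear term as in \cite{CMS,CMT}, and then sample from a Gibbs distribution instead of minimizing. Without the linear term, this is the mechanism that \cite{GLL} proves to be approximately private. We show that the linear term makes it purely private. A preliminary step, a one-dimensional form of the gradient mechanism of \cite{RA}, lets us add curvature in $\mu$ with little bias. We claim no running time for this algorithm.

Let $\kappa>0$ and $p=d+1$. For $c\in\R$, the function
$$G_{D,c}(\omega)=L_D(\omega)+\frac\lambda2(\mu-c)^2$$
is $\lambda$-strongly convex. Denote its minimizer by $\omega(c)=(\mu(c),\beta(c))$, and put $q_D(c)=c-\mu(c)$.

\medskip
\noindent\textbf{Algorithm 3:}\\
\textbf{Inputs:} $D,\lambda,\kappa,\epsilon$.\\
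Set $\tau=16/(n\lambda\epsilon)$. Draw $c$ with density proportional to $\exp(-|q_D(c)|/\tau)$.\\
Draw $b\in\R^p$ with density proportional to $\exp(-\|b\|_1)$.\\
Put $U_D(\xi)=G_{D,c}(\tau\xi)/(\lambda\tau^2)$.\\
Draw $\xi\in\R^p$ with density proportional to $\exp(b^\T\xi-U_D(\xi))$.\\
\textbf{Output} $\omega^*=\tau\xi$.
\medskip

The first density is integrable by Lemma \ref{centre} below.

\begin{theorem}\label{priv3}
Algorithm 3 is $(\epsilon,0)$-differentially private.
\end{theorem}
\begin{proof}
Lemma \ref{shift}(b) gives $|q_D(c)-q_{D'}(c)|/\tau\le3\epsilon/16$. By Lemma \ref{std}(a), $c$ is $(\epsilon/2,0)$-differentially private. It remains to prove the same for $\xi$, with $c$ fixed and $b$ integrated out.

Let $H=U_{D'}-U_D$ and $U_s=U_D+sH$ for $0\le s\le1$. Each $U_s$ is $1$-strongly convex. Define
$$A_s(b)=\log\int e^{b^\T\xi-U_s(\xi)}d\xi,\qquad\pi_{s,b}(\xi)=e^{b^\T\xi-U_s(\xi)-A_s(b)},$$
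$$P_s(\xi)=2^{-p}\int e^{-\|b\|_1}\pi_{s,b}(\xi)\,db.$$
The mean of $\pi_{s,b}$ is $\nabla A_s(b)$. Its covariance is $\nabla^2A_s(b)$, which is at most the identity by Lemma \ref{std}(c). So its first absolute moment grows at most linearly in $b$. Since $U_s$ is finite everywhere, for each $r>0$ we have $A_s(b)\ge r\|b\|_2-C_r$, uniformly in $s$. For fixed $\xi$, therefore, $\pi_{s,b}(\xi)$ decays faster than any exponential in $b$. As $H$ is Lipschitz, these facts justify the differentiation and the integration by parts below.

Fix $s$ and $\xi$. Draw $b$ from the density $\nu(b)\propto e^{-\|b\|_1}\pi_{s,b}(\xi)$, and then draw $\xi'$ from $\pi_{s,b}$. Differentiation gives
\begin{equation}\label{deriv}
\frac\partial{\partial s}\log P_s(\xi)=\E[H(\xi')-H(\xi)].
\end{equation}
For $\|x\|_1\le1$, let $\zeta(b)=x^\T(\xi-\nabla A_s(b))$. The derivative of $\log\nu$ in direction $x$ is $\zeta(b)-x^\T\sign(b)$ almost everywhere. The derivative of $\zeta\nu$ in this direction integrates to zero, so
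$$\E\zeta^2=\E[x^\T\nabla^2A_s(b)x]+\E[\zeta\,x^\T\sign(b)]\le1+\E|\zeta|\le\frac32+\frac12\E\zeta^2.$$
Thus $\E\zeta^2\le3$. Adding the conditional variance of $x^\T\xi'$ gives $\E(x^\T(\xi'-\xi))^2\le4$. By scaling,
$$\E|x^\T(\xi'-\xi)|\le2\|x\|_1\quad\text{for every }x\in\R^p.$$
Let $x=(1,X_n)^\T$ and $x'=(1,X_n')^\T$ come from the differing records. Both have $l_1$ norm at most $2$, and
$$|H(\xi')-H(\xi)|\le\frac{|x^\T(\xi'-\xi)|+|(x')^\T(\xi'-\xi)|}{n\lambda\tau}.$$
So (\ref{deriv}) is at most $8/(n\lambda\tau)=\epsilon/2$ in absolute value. Integrating over $s$ gives $|\log P_1(\xi)-\log P_0(\xi)|\le\epsilon/2$ for every $\xi$.
\end{proof}

\begin{lemma}\label{centre}
Let $R=1+\lambda/\kappa$. Then $q_D(\hat\mu)=0$, all difference quotients of $q_D$ lie in $[1/R,1]$, and
$$|\mu(c)-\hat\mu|\le|c-\hat\mu|,\qquad\|\beta(c)-\hat\beta\|_2\le|q_D(c)|.$$
\end{lemma}
\begin{proof}
The function $\min_\beta L_D(\mu,\beta)$ is $\kappa$-strongly convex. So $\mu(c)$ is nondecreasing and $\lambda/(\lambda+\kappa)$-Lipschitz, with $\mu(\hat\mu)=\hat\mu$. This proves all but the last inequality.

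Write $a=\mu(c)-\hat\mu$, $v=\beta(c)-\hat\beta$ and $q=q_D(c)$. Subtract the optimality conditions at $\hat\omega$ from those at $\omega(c)$, and let $y_i$ be the difference of the $i$-th subgradients of $\rho$. Then
$$\frac1n\sum_iy_i+\kappa a=\lambda q,\qquad\frac1n\sum_iy_iX_i^\T+\lambda v=0,\qquad y_i(a+X_iv)\ge0.$$
Summing the inequalities gives $\lambda\|v\|_2^2+\kappa a^2\le\lambda qa$. If $|a|\le\|v\|_2$, this proves $\|v\|_2\le|q|$. Otherwise every $a+X_iv$ has the sign of $a$, so $y_ia\ge0$ for all $i$. The two equations then give $\lambda\|v\|_2\le\frac1n\sum_i|y_i|\le\lambda|q|$.
\end{proof}

\begin{theorem}\label{acc3}
With probability at least $1-\alpha$, the output of Algorithm 3 satisfies
$$\|\omega^*-\hat\omega\|_1\le\frac{96(d+1)+112\sqrt{d+1}\log(4/\alpha)}{n\lambda\epsilon}+\frac{32\log(4/\alpha)}{n\kappa\epsilon}.$$
\end{theorem}
\begin{proof}
Put $\ell=\log(4/\alpha)\ge2$. We use four bounds, each of which fails with probability at most $e^{-\ell}$.

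First, moving $c$ away from $\hat\mu$ by $R\tau\ell$ multiplies its density by at most $e^{-\ell}$. This gives $|c-\hat\mu|\le R\tau\ell$.

Second, the integral of $e^{-|q_D|/\tau}$ is at least $2\tau$, and its part over $\{|q_D|>\tau x\}$ is at most $2R\tau e^{-x}$. This gives $|q_D(c)|\le\tau(\ell+\log R)$. Since $\sqrt d\log R\le\sqrt{dR}\le(d+R)/2$, Lemma \ref{centre} yields
$$\|\omega(c)-\hat\omega\|_1\le\tau(p+\sqrt p\,\ell+2R\ell).$$

Third, we may write $|b_j|=(g_j^2+g_{p+j}^2)/2$ with $g\in\R^{2p}$, so that $\|b\|_2\le\|g\|_4^2/\sqrt2$. The function $\|g\|_4$ is $1$-Lipschitz with mean at most $(6p)^{1/4}$. Lemma \ref{std}(b) gives $\|b\|_2\le4\sqrt p+3\ell$. By strong convexity, the minimizer $\xi_b$ of $U_D(\xi)-b^\T\xi$ is within $\|b\|_2$ of $\omega(c)/\tau$.

Fourth, $U_D(\xi)-b^\T\xi-\frac12\|\xi-\xi_b\|_2^2$ is convex and minimized at $\xi_b$, so it is nondecreasing along every ray from $\xi_b$. In polar coordinates, this shows that $\|\xi-\xi_b\|_2$ is stochastically smaller than the norm of a standard Gaussian vector in $\R^p$. Lemma \ref{std}(b) gives $\|\xi-\xi_b\|_2\le\sqrt p+\sqrt{2\ell}\le\sqrt p+\ell$.

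The last two bounds give $\|\omega^*-\omega(c)\|_1\le\tau(5p+4\sqrt p\,\ell)$. The total error is at most $\tau(6p+7\sqrt p\,\ell+2\ell\lambda/\kappa)$, as claimed.
\end{proof}

\section{Optimality results}

We compare the algorithms with the best possible ones through lower bounds instead of simulation. Let $\rho(r)=|r|$ and $\kappa>0$. Define $r_\infty$ as the infimum of all $r$ for which some $(\epsilon,0)$-differentially private algorithm has $\Pr(\|\omega^*-\hat\omega\|_\infty\le r)\ge1-\alpha$ on every dataset. Define $r_1$ in the same way with the $l_1$ norm. The symbol $\asymp$ means equality up to absolute constant factors.

\begin{theorem}\label{lower}
Let $n$ be even, $\alpha\le1/10$ and $n\epsilon\min(1,B\Lambda/2)\ge\log(d/\alpha)$. Then
$$r_\infty\asymp\frac{\log(d/\alpha)}{n\lambda\epsilon}+\frac{\log(1/\alpha)}{n\kappa\epsilon}.$$
If also $n\epsilon\ge3(d+\sqrt d\log(1/\alpha))$, then
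$$r_1\asymp\frac{d+\sqrt d\log(1/\alpha)}{n\lambda\epsilon}+\frac{\log(1/\alpha)}{n\kappa\epsilon}.$$
\end{theorem}
\begin{proof}
The upper bounds are Theorems \ref{acc1} and \ref{acc3}. We prove a lower bound for each term, mainly by the packing method of \cite{HT}.

For $1\le M\le d$, let $j_M$ be the largest integer with $2j_M\epsilon<\log(M(1-\alpha)/\alpha)$. As $\log9>2$, we have $j_M\ge1$, and hence
$$\frac{\log(M/\alpha)}{5\epsilon}\le j_M\le\frac{\log(M/\alpha)}{2\epsilon}.$$
In particular $2j_M\le n$ and $2j_M/(n\Lambda)\le B/2$.

Suppose $D_1,\dots,D_M$ each differ from $D_0$ in at most $2j_M$ records, and the $M+1$ minimizers are at mutual distance at least $a$. Then no radius $r<a/2$ is achievable. Indeed, the balls of radius $r$ around the minimizers would be disjoint, so the failure probability on $D_0$ would be at least $Me^{-2j_M\epsilon}(1-\alpha)>\alpha$.

For $\|x\|_1\le1$, call the two records $(x^\T,B)$ and $(-x^\T,-B)$ an $x$-pair. On the region $|\mu|+\|\beta\|_\infty<B$, their losses sum to $2B-2x^\T\beta$. All stationary points below lie in this region, and they are minimizers by convexity.

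\emph{The term $\log(d/\alpha)/(n\lambda\epsilon)$.} Let $D_0$ consist of $0$-pairs, so its minimizer is $0$. For $1\le i\le d$, let $D_i$ replace $j_d$ of them by $e_i$-pairs. Its minimizer is $(0,2j_de_i/(n\lambda))$. The maximum error of the slopes alone is therefore at least $j_d/(n\lambda)$.

\emph{The term $\log(1/\alpha)/(n\kappa\epsilon)$.} In the same $D_0$, change $j_1$ responses from $-B$ to $B$. The minimizer becomes $(2j_1/(n\kappa),0)$. Hence $r_1\ge r_\infty\ge j_1/(n\kappa)$.

\emph{The term $d/(n\lambda\epsilon)$.} Let $j=\lfloor1/\epsilon\rfloor\le j_1$, and let $s$ be uniform on $\{-1,1\}^d$. Take $j$ copies of the $s_ie_i$-pair for each $i$, and fill the dataset with $0$-pairs. Then $\hat\beta=2js/(n\lambda)$. Changing $s_i$ changes at most $2/\epsilon$ records. So guessing $s_i$ from the sign of $\beta_i^*$ fails with probability at least $1/(1+e^2)>0.11$. Each wrong guess contributes at least $2j/(n\lambda)\ge1/(n\lambda\epsilon)$ to the $l_1$ error. An achievable radius $r$ must then satisfy $0.11d\le rn\lambda\epsilon+\alpha d$. Hence $r_1\ge d/(100n\lambda\epsilon)$.

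\emph{The term $\sqrt d\log(1/\alpha)/(n\lambda\epsilon)$.} Let $v=(1,d^{-1/2},\dots,d^{-1/2})^\T$, so that $1\le\|v\|_2^2\le2$ and $\|v\|_1\ge\sqrt d$. For $2\le i\le d$ let $x_i=(e_i-d^{-1/2}e_1)/2$, which is orthogonal to $v$. Put $N=\lceil2j_1/\sqrt d\rceil$.

Let $D_0$ contain $N$ copies of each of $(x_i^\T,0)$ and $(-x_i^\T,0)$, filled up with $0$-pairs. Its minimizer is $0$. Let $D_1$ replace $j_1$ of the $0$-pairs by $e_1$-pairs. There is room, since $j_1+(d-1)N\le d+3j_1\sqrt d\le n/2$.

We claim that $D_1$ has minimizer $(0,av)$ with $a=2j_1/(n\lambda\|v\|_2^2)$. The records $(\pm x_i^\T,0)$ have zero residual there. Give them the subgradients $\pm s$, where $s=-n\lambda a/(N\sqrt d)\in[-1,1]$. The condition for $\mu$ holds by symmetry, and the condition for $\beta$ is
$$n\lambda av-2j_1e_1+Ns\sum_{i=2}^d(e_i-d^{-1/2}e_1)=0,$$
which holds in each coordinate. Thus $r_1\ge a\|v\|_1/2\ge j_1\sqrt d/(2n\lambda)$.
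\end{proof}

The noise level of Algorithm 1 is optimal as well. Under the first hypothesis of Theorem \ref{lower}, the first construction and (\ref{tail}) show that every $(\epsilon,0)$-differentially private $(\sigma,\alpha/2)$-Gaussian algorithm has
$$\sigma\ge\frac{\log(d/\alpha)}{5n\lambda\epsilon\sqrt{2\log(2d/\alpha)}}.$$

\end{document}
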